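\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,natbib,fullpage}
\usepackage[ruled,section]{algorithm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\let\hat\widehat
\def\B{\mathcal{B}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}

\title{Forest Density Estimation with Small Trees:\\ Oracle Inequalities and a $\log^*$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider density estimation with forest structured graphical models whose trees must be small, so that the estimated graph clusters the variables. The best forest with at most $t$ edges per tree is NP-hard to find. Known algorithms guarantee half of its weight, which does not imply risk consistency. We determine how much larger the trees must be for an efficient estimator to lose nothing. For every fixed $t$, a randomized polynomial time algorithm finds a forest at least as heavy as the optimum, whose trees have $t^{O(\log^* t)}$ edges regardless of the dimension. We prove that $t^{\Omega(\log^* t)}$ edges are necessary unless $\mathrm{NP}=\mathrm{RP}$. We also find the tradeoff below this threshold. With trees of size $(1+\eta)t$, the best attainable constant in an oracle inequality for the excess risk is $\Theta(\log t)$. With trees of size $t^j$, it is the $\Theta(j)$-fold iterated logarithm of $t$. The true distribution is not assumed to be a forest.
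\end{abstract}

\tableofcontents

\section{Introduction}

A graph estimated from high dimensional data is easiest to interpret when it breaks the variables into small groups. For a random vector $X=(X_1,\ldots,X_d)$ with density $p^*$, \citet{Liu} proposed to find such groups nonparametrically, by approximating $p^*$ with
\begin{equation}
p^*_F(x)=\prod_{(u,v)\in F}\frac{p^*(x_u,x_v)}{p^*(x_u)\,p^*(x_v)}\prod_{v=1}^d p^*(x_v),
\end{equation}
where $F$ is a forest with at most $t$ edges in each tree. Such a forest is called \textit{$t$-restricted}. Only bivariate marginals have to be estimated, and each tree is a cluster. The risk $R(p^*_F)$, the expected negative log-likelihood, equals a constant minus the weight $w(F)$, where the weight of an edge is the mutual information between its endpoints.

Without the size restriction, the best forest is a maximum weight spanning tree \citep{CL}, and the statistical behavior of the resulting estimators has been studied in detail \citep{Liu,GKW,BGPTV}. With the restriction, \citet{Liu} showed that the best forest $F_t^*$ is NP-hard to find, and they gave algorithms that recover $\frac14$ and $\frac12$ of its weight. These guarantees allow the risk to exceed the best $t$-restricted risk $R_t^*$ by $\frac12w(F_t^*)$ or more. That amount can be proportional to $d$, and it does not decrease with the sample size.

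This leaves a basic question open. Can an efficient estimator attain the risk $R_t^*$ with clusters whose size does not grow with $d$, and if so, how large must the clusters be?

Our main contribution is the answer: the size that is necessary and sufficient is
\begin{equation}
t^{\Theta(\log^* t)},
\end{equation}
where $\log^*t$ counts how many times the logarithm must be applied to bring $t$ down to one. For arbitrary nonnegative weights we construct, in expected time $2^{O(t)}$ times a polynomial, a forest $\hat F$ with trees of size $t^{O(\log^*t)}$ and $w(\hat F)\ge w(F_t^*)$. For bivariate marginals that are H\"older with exponent $\beta$ and bounded away from zero, this gives
\begin{equation}\label{eq.intro}
R(\hat p_{\hat F})\le R_t^*+O_P\left(d\sqrt{\frac{\log n+\log d}{n^{\beta/(1+\beta)}}}\right).
\end{equation}
Conversely, there is a constant $c>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial time estimator with trees of size $t^{c\log^*t}$ satisfies \eqref{eq.intro}, or any such bound with a polynomial rate. In particular, no fixed power of $t$ suffices.

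Smaller trees are possible at the price of a constant factor. Let $R^*$ be the best risk over all forests, and consider inequalities of the form
\begin{equation}
R(\hat p_{\hat F})-R^*\le\alpha\,(R_t^*-R^*)+\text{sampling error}.
\end{equation}
For large fixed $t$, we obtain the following description of the smallest $\alpha$ attainable in polynomial time. Here $\log^{(j)}$ is the $j$-fold logarithm, and $\eta>0$ is any constant.
\begin{center}
\begin{tabular}{ll}
\hline
size of the output trees & best constant $\alpha$\\
\hline
$t$ & between $c\log t$ and $2t+1$\\
from $(1+\eta)t$ to $t^{3/2}$ & $\Theta(\log t)$\\
$t^j$, for $j$ at least a constant & $\log^{(\Theta(j))}t$\\
$t^{C\log^*t}$ & at most $1$\\
\hline
\end{tabular}
\end{center}

We know of no earlier results on this problem beyond those of \citet{Liu}. Their $\frac12$-approximation deletes alternate layers of a bounded degree forest obtained from \citet{SL}. Deleting one layer in every $1/\eps$ instead keeps a $1-\eps$ fraction of the weight with trees of size $t^{O(1/\eps)}$, but cannot reach $\eps=0$. We reduce this exponent from $1/\eps$ to $\log^*(1/\eps)$, which is optimal. \citet{TTW} recently gave approximation algorithms for forests of bounded degree, a constraint that does not limit the tree size.

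The closest precedent for the form of our answer is the asymmetric $k$-center problem, whose approximability is $\Theta(\log^*)$ \citep{PV,Archer,Chuzhoy}. Our lower bound borrows from \citet{Chuzhoy} the idea of stacking covering instances with rapidly growing parameters. The upper bound needs a different method, because a solution here must use every vertex exactly once, pays for every edge it chooses, and is limited in size and not in radius. We start from a bounded degree forest that is heavier than the optimum. We then spend the surplus on rerouting vertices, so that no tree spans too many scales of edge weight.

Section~\ref{sec.notation} fixes notation. Section~\ref{sec.method} presents the algorithms, and Section~\ref{sec.theory} derives their statistical guarantees. Section~\ref{sec.hard} gives the matching lower bounds. The proofs are in Appendix~\ref{sec.proofs}.

\section{Preliminaries and Notation}
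\label{sec.notation}

Let $p^*$ be a density on $[0,1]^d$, let $V=\{1,\ldots,d\}$, and let $R(q)=-\E\log q(X)$. Among the densities that factor over a forest $F$, the risk is minimized by $p_F^*$, and
\begin{equation}\label{eq.risk}
R(p_F^*)=\sum_{v\in V}H(X_v)-\sum_{(u,v)\in F}I(X_u;X_v);
\end{equation}
see \citet{CL} and \citet{BJ}. Our algorithms take arbitrary rational weights $w\ge0$ on the pairs of $V$. We write $M(w)$ for the maximum weight of a forest.

\begin{definition}
The \textit{deficit} of a forest $F$ is $\Delta(F)=M(w)-w(F)$. The least deficit of a $t$-restricted forest is $\Delta_t=\Delta(F_t^*)$.
\end{definition}

For mutual information weights, \eqref{eq.risk} shows that $\Delta(F)$ is the excess risk $R(p_F^*)-R^*$, and that $\Delta_t=R_t^*-R^*$.

Throughout, $t\ge2$, and $s=t+1$ is the number of vertices allowed in a tree. Logarithms are natural. We write $\log^{(j)}$ for the $j$th iterate of $x\mapsto\max\{1,\log x\}$, and $\exp^{(j)}$ for the $j$th iterate of the exponential. Then $\log^*x$ is the least $j\ge1$ with $\log^{(j)}x=1$. The letters $c$ and $C$ denote positive constants that may differ between occurrences.

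For $\lambda\ge0$, let $G_\lambda$ be the graph on $V$ formed by the edges of weight greater than $\lambda$, and let $\kappa(\lambda)$ be its number of components. By Kruskal's algorithm,
\begin{equation}\label{eq.levels}
w(F)=\int_0^\infty|F\cap G_\lambda|\,d\lambda,\qquad
M(w)=\int_0^\infty\bigl(d-\kappa(\lambda)\bigr)\,d\lambda .
\end{equation}
Hence a maximum weight forest contains a spanning tree of every component of every $G_\lambda$. This already gives a dimension-free bound with no increase in tree size.

\begin{proposition}\label{prop.simple}
The heaviest $t$-restricted subforest $F$ of a maximum weight forest satisfies $\Delta(F)\le(2t+1)\Delta_t$.
\end{proposition}

This subforest can be computed in polynomial time by the method of \citet{Lukes}.

\section{Constructing Forests with Small Trees}
\label{sec.method}

\begin{theorem}\label{thm.alg}
There are randomized algorithms that always return the following forests, in expected time $2^{O(t)}$ times a polynomial in the input length.
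\begin{enumerate}
\item[(a)] For fixed $\eta>0$, a forest $F$ with at most $(1+\eta)(t+1)$ vertices in each tree and $\Delta(F)\le C_\eta\log t\cdot\Delta_t$.
\item[(b)] For $1\le j\le\log^*t$, a $t^{Cj}$-restricted forest $F$ with $\Delta(F)\le\log^{(j)}t\cdot\Delta_t$. In particular, a $t^{C\log^*t}$-restricted forest with $w(F)\ge w(F_t^*)$.
\item[(c)] For $1/t\le\eps\le1/2$, a $t^{C\log^*(1/\eps)}$-restricted forest $F$ with $w(F)\ge(1-\eps)w(F_t^*)$.
\end{enumerate}
\end{theorem}

The algorithms share their first two steps and differ in the final rounding.

\subsection{Step 1: A fractional partition}

A \textit{fractional partition} assigns a number $y_D\ge0$ to every tree $D$ with at most $s$ vertices, including single vertices, so that $\sum_{D\ni v}y_D=1$ for all $v$. We compute a fractional partition that maximizes $w(y)=\sum_Dy_Dw(D)$. Clearly $w(y)\ge w(F_t^*)$.

To separate over the dual linear program, one must maximize $w(D)$ minus a sum of prices over the vertices of $D$. Color coding \citep{AYZ} does this in time $2^{O(t)}$ times a polynomial: for each coloring in a perfect hash family, we run a dynamic program over a root and a set of colors. The ellipsoid method \citep{GLS} then finds an optimal $y$ with at most $d$ nonzero entries.

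\subsection{Step 2: Contracting blocks}

Next we bound the deficit by a sum of nonnegative costs, one for each tree. Suppose that nodes have \textit{heights} $h(b)\ge0$, and that no edge of a tree $D$ is heavier than the height of either of its ends. For any choice of root, the \textit{cost} of $D$ is
\begin{equation}\label{eq.cost}
\phi(D)=\sum_{b\in D}h(b)-w(D)=h(\text{root})+\sum_{b\ne\text{root}}\bigl(h(b)-w(b,\text{parent of }b)\bigr).
\end{equation}
All terms on the right are nonnegative. Rooting at the highest node shows that $\phi(D)\ge\max_{b\in D}h(b)$.

\begin{lemma}\label{lem.blocks}
Let $w\ge0$ be any weights, $y$ any fractional partition, and $0<\eta\le1$. In polynomial time one can find a partition $\B$ of $V$ into blocks, and heights $h(b)\ge0$, with the following properties. Here $\bar D$ denotes a maximum weight spanning tree of the graph obtained from $D$ by identifying vertices in the same block.
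\begin{enumerate}
\item[(i)] Each block $b$ is a component of $G_{h(b)}$. Thus every edge leaving $b$ has weight at most $h(b)$.
\item[(ii)] Each block satisfies $1\le\sum_{D:\,b\in\bar D}y_D\le1+\eta$ and $|b|\le(1+\eta)s$.
\item[(iii)] $\Phi:=\sum_Dy_D\,\phi(\bar D)\le(2/\eta)\bigl(M(w)-w(y)\bigr)$.
\end{enumerate}
\end{lemma}

Every block is fractionally covered at least once, by trees with at most $s$ nodes. Therefore
\begin{equation}\label{eq.total}
h(\B):=\sum_{b\in\B}h(b)\le s\,\Phi .
\end{equation}

\subsection{Step 3: Rounding with flows}

For part (a), we sample trees at $O(\log t)$ times their rates $y_D$, and send one unit of flow from each vertex toward the roots of the sampled trees that contain it. Since these trees overlap, the flow has to be converted into a forest.

Consider a directed graph whose nodes have positive demands, and in which some nodes are \textit{sinks}. The \textit{throughput} of a node is its demand plus its inflow. In a \textit{flow}, sinks send nothing, and every other node sends out its whole throughput. The next lemma uses the cycle cancellation that \citet{Chen} introduced for confluent flows. Where they allow the congestion to grow, we open a few new roots.

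\begin{lemma}\label{lem.flow}
Suppose that every node has a class in $\mathbb{Z}\cup\{-\infty\}$, that classes do not decrease along arcs, and that we are given a flow with all throughputs at most $S$. In polynomial time one can find a rooted spanning forest, made of arcs directed toward the roots, such that each tree has total demand at most $S$. For every $k$, the number of roots of class at least $k$ is at most three times the number of sinks of class at least $k$.
\end{lemma}

\subsection{Rounding with barriers}

For parts (b) and (c), we replace Step 3 as follows. We first find a forest $T$ of bounded degree whose weight exceeds $w(y)$ by a constant multiple of $\Phi$, for suitably modified heights. If the heights in each tree of $T$ were comparable, we could chop it into small pieces at negligible cost. The obstacle is a long path along which the heights keep rising.

We therefore sort the nodes into levels by height, and build barriers that no path may cross upward. A barrier is built from the top down. A node abandons its edge only if its path still crosses the barrier. If this has probability at most $q$, then the next level can afford to sample trees at rate $1/q$, which lowers the probability to $e^{-1/q}$. This recursion is the source of the $\log^*$.

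The procedure is Algorithm~\ref{alg.barrier}. The \textit{path} of a node is its path to its root in the current forest. To \textit{cut} a node is to delete the edge to its parent. Given $j\ge1$ and $\eps>0$, the parameters are
\begin{equation}
Q=200s^2,\quad P=100j,\quad \Lambda=Q^{4P+4},\quad K_i=\log^{(j-i+1)}(1/\eps)\ \ (1\le i\le j),
\end{equation}
and the \textit{level} of $b$ is $\ell(b)=\lfloor\log h(b)/\log Q^2\rfloor$.

\begin{algorithm}[t]
\caption{\ \ Rounding with barriers}\label{alg.barrier}
\textbf{Input} a rooted forest $T$ on $\B$, heights $h>0$, and trees $D$ with coefficients $y_D$.
\begin{enumerate}
\item Cut every node whose parent is at least two levels above it.
\item In each $D$, delete all edges at nodes that are at least two levels below the highest node of $D$. Replace $D$ by the resulting pieces, each with coefficient $y_D$. Root these trees arbitrarily, and fix an order on them.
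\item Choose a residue class modulo $P$ uniformly at random. Treat the integers $m$ in this class one at a time. Call a node of level at most $m$ \textit{open} if its path reaches a level above $m$, and \textit{closed} otherwise.
\begin{enumerate}
\item For $i=1,\ldots,j$: independently sample each tree $D$ that has a node at level $m-i$, with probability $\min\{1,K_iy_D\}$. Then all open nodes in sampled trees \textit{switch} simultaneously. Each takes its parent edge from the first of these trees that contains it, or becomes a root if it is the root of that tree.
\item Cut all open nodes at level $m-j$.
\end{enumerate}
\item Cut every switched node whose parent lies in more than $Q^4$ sampled trees, counted with repetition.
\item For all $b$ simultaneously, cut the first node on the path of $b$ that has level at most $\ell(b)-2$, if there is one.
\item From the leaves upward, cut every non-root node whose remaining subtree has at least $Q\Lambda$ nodes.
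\end{enumerate}
\textbf{Output} the resulting forest $T'$.
\end{algorithm}

\begin{lemma}\label{lem.barrier}
Let $1/Q\le\eps\le1/10$, and let all edge weights be nonnegative. Suppose that in $T$ each node $b$ has at most $Q$ children, and that its parent edge has weight at most $h(b)$. Suppose that each $D$ has at most $s$ nodes and no edge heavier than the height of either end, and that $1\le\sum_{D\ni b}y_D\le2$ for all $b$. Put $\Phi=\sum_Dy_D\phi(D)$. Then every tree of $T'$ has at most $Q^{Cj}$ nodes, and
\begin{equation}
\E\bigl(w(T)-w(T')\bigr)_+\le\frac{\log^{(j)}(1/\eps)}{20}\,\Phi+\eps\,w(T).
\end{equation}
\end{lemma}

\section{Statistical Properties}
\label{sec.theory}

\subsection{Assumptions on the density}

As in \citet{Liu}, we constrain only the bivariate marginals.

\begin{assumption}\label{assump}
There are constants $0<c_1\le c_2$ such that $c_1\le p^*(x_u,x_v)\le c_2$ on $[0,1]^2$ for all $u\ne v$.
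\end{assumption}

Let $\hat p(x_u,x_v)$ be any estimates of these marginals based on $n$ observations, and let $\delta_n$ be their largest error in the sup-norm. For H\"older marginals with exponent $\beta$, Lemma 4.1 of \citet{Liu} gives
\begin{equation}\label{eq.rate}
\delta_n=O_P\left(\sqrt{\frac{\log n+\log d}{n^{\beta/(1+\beta)}}}\right)
\end{equation}
for kernel estimates with bandwidth of order $(\log n/n)^{1/(2+2\beta)}$. On the unit square the kernels need the usual boundary correction.

\subsection{Risk consistency}

Normalize each $\hat p(x_u,x_v)$ to integrate to one, and let $\hat w(u,v)\ge0$ be its mutual information. For a forest $F$, root each tree, and let $\hat p_F$ be the product of the estimated marginal densities of the roots and the estimated conditional densities of the other vertices given their parents. Then $\hat p_F$ is a probability density that factors over $F$.

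\begin{theorem}[Oracle inequality]\label{thm.risk}
Let $\hat F$ be computed from $\hat w$ by Proposition~\ref{prop.simple}, Theorem~\ref{thm.alg}(a) or Theorem~\ref{thm.alg}(b), and let $\alpha$ be $2t+1$, $C_\eta\log t$ or $\log^{(j)}t$, respectively. Under Assumption~\ref{assump}, on the event $\delta_n\le c_1/2$,
\begin{equation}
R(\hat p_{\hat F})-R^*\le\alpha\,(R_t^*-R^*)+C\alpha\,d\,\delta_n,
\end{equation}
where $C$ depends only on $c_1$ and $c_2$. In particular, with trees of size $t^{O(\log^*t)}$,
\begin{equation}
R(\hat p_{\hat F})\le R_t^*+C\,d\,\delta_n .
\end{equation}
\end{theorem}

Together with \eqref{eq.rate}, this gives \eqref{eq.intro} whenever the rate in \eqref{eq.rate} tends to zero.

\section{Lower Bounds on the Tree Size}
\label{sec.hard}

We now show that each part of Theorem~\ref{thm.alg} is optimal up to its constant. Let $\textsc{Gap}(t,S,\alpha)$ be the problem of deciding, given weights $w$ and a number $a>0$, whether $\Delta_t\le a$ or $\Delta_S>\alpha a$. An algorithm that finds an $S$-restricted forest with deficit at most $\alpha\Delta_t$ solves this problem. The parameters $t$, $S$ and $\alpha$ are fixed, so the lower bounds apply however the running time depends on $t$.

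\begin{theorem}\label{thm.hard}
There are positive constants $c$, $C$, $t_0$ and $\eps_0$ such that the following hold for every fixed $t\ge t_0$.
\begin{enumerate}
\item[(a)] $\textsc{Gap}(t,t^{3/2},c\log t)$ is NP-hard.
\item[(b)] If $j\ge1$, $\alpha\ge1$ and $t\ge\exp^{(Cj)}(\alpha)$, then $\textsc{Gap}(t,t^j,\alpha)$ is NP-hard. In particular, $\textsc{Gap}(t,t^{c\log^*t},2)$ is NP-hard.
\item[(c)] For $1/t\le\eps\le\eps_0$, it is NP-hard to find a $t^{c\log^*(1/\eps)}$-restricted forest of weight at least $(1-\eps)w(F_t^*)$.
\end{enumerate}
\end{theorem}

The obstruction applies to every estimator, and it persists for very regular densities. Consider the polynomials
\begin{equation}\label{eq.family}
p^*(x)=1+\sum_{u<v}\theta_{uv}(2x_u-1)(2x_v-1),\qquad\sum_{u<v}|\theta_{uv}|\le\tfrac12 .
\end{equation}

\begin{theorem}\label{thm.stat}
Fix $t\ge t_0$ and $A\ge1$. Suppose that an estimator runs in time polynomial in $n$ and $d$, and returns a $t^{c\log^*t}$-restricted forest together with a density $\hat q$ that factors over it. If
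\begin{equation}
\mathbb{P}\left(R(\hat q)\le R_t^*+A\,d^A\,n^{-1/A}\right)\ge\tfrac23
\end{equation}
for all $n$ and all densities \eqref{eq.family}, then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\section{Conclusion}

The risk of the best $t$-restricted forest can be attained efficiently with clusters whose size does not depend on the dimension. The required size is $t^{\Theta(\log^*t)}$, and below this threshold the best oracle constant is an iterated logarithm of $t$. The constants in our exponents are large, so the barrier algorithm identifies what is possible and is not yet a practical method.

Two questions remain. When the output must be exactly $t$-restricted, we have only placed the best constant between $c\log t$ and $2t+1$. We also do not know the tradeoff for algorithms whose running time is polynomial in $t$ as well as $d$.

\appendix

\section{Proofs}
\label{sec.proofs}

\subsection{Proof of Proposition \ref{prop.simple}}

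From the maximum weight forest, delete all edges that join different trees of $F_t^*$. The result is $t$-restricted, so it suffices to bound the deleted weight. Fix $\lambda$ and a component $U$ of $G_\lambda$, and suppose that $F_t^*\cap G_\lambda$ has $r$ components in $U$. By \eqref{eq.levels}, $U$ contributes $r-1$ to the integrand of $\Delta_t$. If $r=1$, no edge in $U$ is deleted. Otherwise the number of deleted edges in $U$ is at most $|U|-1\le rs-1\le(2s-1)(r-1)$. Sum over $U$ and integrate over $\lambda$. \qed

\subsection{Proof of Lemma \ref{lem.blocks}}

Let $D_\lambda$ be the tree $D$ with all edges of weight at most $\lambda$ removed. For a component $U$ of $G_\lambda$, put
\[
N_\lambda(U)=\sum_Dy_D\cdot\#\{\text{components of $D_\lambda$ contained in $U$}\}\ge1 .
\]
Since $\sum_UN_\lambda(U)=d-\sum_Dy_D|D\cap G_\lambda|$, equation \eqref{eq.levels} gives
\begin{equation}\label{eq.N}
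M(w)-w(y)=\int_0^\infty\sum_U\bigl(N_\lambda(U)-1\bigr)\,d\lambda .
\end{equation}
Call $U$ \textit{tight} at $\lambda$ if $N_\lambda(U)\le1+\eta$. For large $\lambda$ all components are single vertices, and these are tight. Let $h(v)$ be the least $\lambda\ge0$ at which the component of $v$ is tight, and let the block of $v$ be that component. The minimum exists because $G_\lambda$ is a right-continuous step function of $\lambda$.

If $u$ lies in the block of $v$, then $u$ and $v$ have the same component for all $\lambda\le h(v)$, so $h(u)=h(v)$. Thus the blocks partition $V$, and (i) holds. The total coefficient of the trees meeting a block $b$ is at least $\max\{1,|b|/s\}$ and at most $N_{h(b)}(b)\le1+\eta$. This proves (ii).

By (i), an edge of $\bar D$ heavier than $\lambda$ joins two blocks higher than $\lambda$. Hence $\phi(\bar D)$ is the integral over $\lambda$ of the number of components of $\bar D_\lambda$ made of blocks higher than $\lambda$. Since $\bar D$ is a maximum weight spanning tree, $\bar D_\lambda$ has the same components as the contraction of $D_\lambda$. The integrand is therefore at most the number of components of $D_\lambda$ that contain a vertex higher than $\lambda$. Each of these lies in a component $U$ of $G_\lambda$ that is not tight. For such a component, $N_\lambda(U)\le(2/\eta)(N_\lambda(U)-1)$. Now (iii) follows from \eqref{eq.N}. \qed

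\subsection{Proof of Lemma \ref{lem.flow}}

We maintain disjoint rooted trees called \textit{parts}, each active or retired. Nodes outside the parts are \textit{free}. Initially each sink is an active part. The \textit{load} of a part is its total demand plus its inflow from free nodes. Its class is the class of its root, which is the largest class in the part. All loads and all throughputs of free nodes will remain at most $S$, and retired parts will have no inflow.

Contract each active part to a node. If a free node has parallel arcs into one node, move their flow onto one of them. Form an auxiliary graph with a \textit{forward} arc for each arc carrying flow, and a \textit{backward} arc opposite to each forward arc that enters a part.

Suppose that this graph has a simple directed cycle other than a forward arc together with its own backward arc. Decrease the flow on the forward arcs of the cycle, and increase it equally on the arcs traversed backward, until a forward arc vanishes. This preserves flow conservation and all loads, and it raises no throughput.

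Suppose instead that there is no such cycle and that a free node remains. Take a strongly connected component that is reachable from a free node and has no outgoing arcs. It has at least two nodes, since every free node, and every part with inflow, has an outgoing arc. Each of its arcs lies on a cycle, so it consists of opposite pairs of arcs between free nodes and parts. These pairs form a tree, since otherwise there would be a longer cycle. Take a leaf of this tree.
\begin{enumerate}
\item If the leaf is a free node, it sends all its flow to one part. Attach it to that part by its arc. The load is unchanged.
\item If the leaf is a part, its only inflow comes from one free node $b$, and all the outflow of $b$ goes to parts. Remove this outflow, retire the leaf, and make $\{b\}$ a new active part. Call the new part the \textit{successor} of the retired one, and record the arc from $b$ to the retired part as a \textit{link}.
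\end{enumerate}
Every step removes an arc or a free node, so the process ends in polynomial time. At the end the parts cover all nodes, and each load is a total demand.

In the second case, load moves to $\{b\}$ from parts whose class is at least that of $b$. Therefore the total load of the parts of class at least $k$ never increases. Initially it is at most $Sn_k$, where $n_k$ is the number of sinks of class at least $k$.

Each part has at most one successor. The parts thus form chains, one starting at each sink, and classes do not increase along a chain. Walk along each chain and join consecutive parts by their links, starting a new group whenever the demand would exceed $S$. The groups are the trees of our forest.

If a new group starts with a part of class at least $k$, then this part and the preceding group have total demand greater than $S$, all of it in parts of class at least $k$. Each part is counted at most twice in this way, so there are at most $2n_k$ such groups. Adding the first group of each chain gives at most $3n_k$ roots of class at least $k$. \qed

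\subsection{Proof of Theorem \ref{thm.alg}(a)}

We may assume that $\eta\le1/2$. After rescaling $\eta$, it is enough to obtain trees with at most $S=(1+\eta)^2s/(1-\eta)$ vertices. Apply Lemma~\ref{lem.blocks} to the optimal $y$, so that $\Phi\le(2/\eta)\Delta_t$.

A maximum weight forest spans every block. Let $F_0$ be the set of its edges inside blocks. Its other edges form a forest on $\B$, so $M(w)\le w(F_0)+h(\B)$. Define the \textit{price} of an edge $e$ directed out of a block $b$ to be $h(b)-w(e)\ge0$. For any rooted forest $T'$ on $\B$ we then have
\begin{equation}\label{eq.price}
\Delta(F_0\cup T')\le\text{total height of the roots of $T'$}+\text{total price of its arcs}.
\end{equation}

Root each $\bar D$ and direct its edges toward the root. Let $K=C_\eta\log s$. Independently for each $D$, sample a Poisson number of copies with mean $Ky_D$. By \eqref{eq.cost}, the root heights and arc prices of the sampled trees have expected sum $K\Phi$.

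Call a block \textit{bad} if it meets more than $(1+\eta)^2K$ sampled trees, or if one of its vertices lies in fewer than $(1-\eta)K$ of them. Give $b$ the class $\lfloor\log h(b)+\xi\rfloor$, where $\xi$ is a single uniform variable on $[0,1]$. Declare the following blocks to be sinks:
\begin{enumerate}
\item the roots of sampled trees;
\item the tails of sampled arcs along which the class decreases;
\item the bad blocks, and the blocks that share a sampled tree with a bad block.
\end{enumerate}

An arc from $b$ to $b'$ can decrease the class only if $h(b')<h(b)$. Its expected contribution to the total height of the sinks is then at most
\[
h(b)\min\bigl\{1,\log(h(b)/h(b'))\bigr\}\le2\bigl(h(b)-h(b')\bigr).
\]
This is at most twice its price, since its weight is at most $h(b')$.

By Lemma~\ref{lem.blocks}(ii) and Poisson tail bounds, a block is bad with probability at most $(2s+1)e^{-c_\eta K}$, even if one given tree is added to the sample. Summing over the sampled trees through a block, we find that it is a sink of the third kind with probability at most $(1+2Ks)(2s+1)e^{-c_\eta K}$. This is at most $1/s$ when $C_\eta$ is large. By \eqref{eq.total}, the expected total height of all sinks is at most $(2K+1)\Phi$.

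Give each block $b$ the demand $|b|$. Each vertex of a block that is not bad divides its unit equally among the sampled trees containing it. Each share follows its tree until it meets a sink. A sampled tree carries at most $s/((1-\eta)K)$ in total, so a block that is not bad has throughput at most $S$. A bad block receives no flow, because all blocks in the trees through it are sinks. Its throughput is $|b|\le S$. Classes do not decrease along arcs that carry flow.

Lemma~\ref{lem.flow}, applied to these arcs, gives a forest $T'$ such that $F_0\cup T'$ has at most $S$ vertices in each tree. The roots of positive height can be assigned to sinks of at least the same class, with at most three roots per sink. Their total height is thus at most $3e$ times that of the sinks. By \eqref{eq.price}, $\E\Delta(F_0\cup T')\le CK\Phi$. We repeat until the deficit is at most $2CK\Phi$, which takes at most two trials on average. \qed

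\subsection{Proof of Lemma \ref{lem.barrier}}

We charge each change a nonnegative amount that bounds the weight it loses. At all times, cutting $b$ loses at most $h(b)$. The bound \eqref{eq.total} holds under the hypotheses of the lemma, and $s\ge3$, so $h(\B)/Q\le\Phi/600$. If $b$ is at least two levels below $b'$, then $h(b)\le h(b')/Q^2$.

\textit{Lines 1 and 2.} Each node has at most $Q$ children, so line 1 loses at most $h(\B)/Q$. Line 2 deletes fewer than $s$ edges of $D$, each of weight at most $\phi(D)/Q^2$. The new family therefore has total cost at most $2\Phi$, and it covers each node to the same extent as before. Each of its trees lies in at most two consecutive levels. From now on, one step along any path raises the level by at most one.

\textit{Line 3: structure.} Fix $m$ and a round $i$. All nodes of sampled trees have level at most $m$. The path of a closed node consists of closed nodes, so it does not change.

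The new parent of a node that switches to $D$ also lies in $D$. That parent is either closed, or it switches to $D$ or to an earlier tree. Along successive switched nodes, the pair (position of the tree in the order, depth in the tree) therefore decreases lexicographically, until the path reaches a root or a closed node. Thus no cycle is created, and every switched node becomes closed.

It follows that a node that is still open has the same path, up to its first level above $m$, as it had when the treatment of $m$ began.

\textit{Line 3: probabilities.} Condition on the residue class and on the forest at the start of the treatment of $m$. We claim that
\begin{equation}\label{eq.open}
\mathbb{P}(b\text{ is open after round }i)\le e^{-K_i}\qquad\text{whenever }\ell(b)\le m-i .
\end{equation}
If $\ell(b)=m-i$, then $b$ stays open only if no tree containing it is sampled in round $i$. This has probability at most $\exp(-K_i\sum_{D\ni b}y_D)\le e^{-K_i}$. If $\ell(b)<m-i$ and $b$ is initially open, let $b'$ be the first node at level $m-i$ on its initial path. If $b$ is open after round $i$, then so is $b'$. This proves \eqref{eq.open}.

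Put $K_0=0$. A tree $D$ that can be sampled in round $i$ has all its nodes at level at most $m-i+1$. Each of them is open at the start of the round with probability at most $e^{-K_{i-1}}$, independently of the sampling in that round. A node that switches to $D$ loses at most its own term in \eqref{eq.cost}. The expected charge to $D$ in round $i$ is therefore at most
\[
K_ie^{-K_{i-1}}y_D\,\phi(D).
\]
For $i\ge2$ we have $K_{i-1}\ge\log K_i$, so $\sum_{i=1}^jK_ie^{-K_{i-1}}\le K_1+j-1\le jK_1$. For each $i$, the probability over the residue class that $D$ has a node at level $m-i$ for some $m$ is at most $2/P$. Hence all switches together have expected charge at most
\[
\frac2P\cdot jK_1\cdot2\Phi=\frac{K_1\Phi}{25}.
\]

The treatment of $m$ alters only nodes with levels in $[m-j-1,m]$, and these ranges are disjoint for different $m$. So a node cut in line 3(b) has never switched, and it loses its edge of $T$. By \eqref{eq.open}, the expected loss from these cuts is at most $e^{-K_j}w(T)\le\eps\,w(T)$.

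\textit{Line 3: the barriers persist.} Just after line 3(b), no path leads from level $m-j$ to a level above $m$. Suppose that at a later time some path leads from a level at most $m-j$ to a level above $m$. It contains a segment that starts at level $m-j$, ends at level $m+1$, and uses only parent edges of nodes with levels in $[m-j,m]$. Later steps can only delete such edges, so this is impossible. For any $b$, choose $m$ with $\ell(b)\le m-j<\ell(b)+P$. Then the path of $b$ never rises above level $m\le\ell(b)+2P$.

\textit{Line 4.} Each tree can be sampled in at most two rounds, and $K_i\le\log Q$. Given the residue class, the samplings are independent, and the expected number of sampled trees through any node is at most $4\log Q$. Take a union bound over the sampled trees through $b$ and over their nodes, and apply Markov's inequality to the remaining samplings. This shows that $b$ is cut in line 4 with probability at most
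\[
4\log Q\cdot s\cdot\frac{4\log Q}{Q^4}\le\frac1Q .
\]
The expected loss is at most $h(\B)/Q$. Afterwards each node has at most $Q+sQ^4\le Q^5$ children.

\textit{Lines 5 and 6.} In line 5, the node cut on behalf of $b$ has height at most $h(b)/Q^2$, so the loss is at most $h(\B)/Q$. After line 5, let $b'$ be a child of a root, and let $b$ be a node in the subtree of $b'$. Then $\ell(b)-1\le\ell(b')\le\ell(b)+2P$. All heights in this subtree are therefore within a factor $(Q^2)^{2P+2}=\Lambda$ of one another.

A node cut in line 6 detaches at least $Q\Lambda$ nodes of such a subtree, so its height is at most $1/Q$ times their total height. The detached sets are disjoint, so the loss is at most $h(\B)/Q$. In the end, every non-root node has fewer than $Q\Lambda$ nodes in its subtree. Each tree thus has at most $1+Q^6\Lambda\le Q^{Cj}$ nodes.

The total expected charge is at most $K_1\Phi/25+4\Phi/600+\eps\,w(T)$. Since $K_1=\log^{(j)}(1/\eps)\ge1$, the lemma follows. \qed

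\subsection{Proof of Theorem \ref{thm.alg}(b) and (c)}

We use the following result of \citet{SL}. Given edge weights and integer degree bounds, one can find in polynomial time a spanning tree that exceeds each bound by at most one, and whose weight is at least that of every point of the spanning tree polytope that satisfies the bounds.

\textit{The starting forest.} Let $z$ maximize $w\cdot z$ over the points of the forest polytope whose fractional degrees are all at most $2s$. By linear programming duality, we can compute prices $\pi_v\ge0$, with sum $\Pi$, such that
\begin{equation}\label{eq.dual}
w\cdot z=M(w')+2s\,\Pi,\qquad\text{where }w'(u,v)=\bigl(w(u,v)-\pi_u-\pi_v\bigr)_+ .
\end{equation}
Since $w\cdot z\le w'\cdot z+2s\,\Pi$, we have $w'\cdot z=M(w')$.

Add a new vertex, joined to all others by edges of weight zero. Then $z$ extends to a point of the spanning tree polytope with degrees at most $2s+1$ on $V$. Apply the result of Singh and Lau to the weights $w+Nw'$, and delete the new vertex. We obtain a forest $T_0$ with degrees at most $2s+2$ and
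\[
w(T_0)\ge w\cdot z+N\bigl(M(w')-w'(T_0)\bigr).
\]
For a large enough $N$ of polynomial bit length, this forces both $w'(T_0)=M(w')$ and $w(T_0)\ge w\cdot z$.

Let $y$ be the optimal fractional partition for $w$, and define the surplus $\Gamma=w(T_0)-w(y)$. The trees of $y$ have degrees at most $t$, so $w(y)\le w'(y)+t\,\Pi$. From \eqref{eq.dual} and the degree bound on $T_0$,
\begin{equation}\label{eq.surplus}
\Gamma\ge\bigl(M(w')-w'(y)\bigr)+(s+1)\Pi\ge0,\qquad w(T_0)-w'(T_0)\le2(s+1)\Pi .
\end{equation}

\textit{The heights.} Apply Lemma~\ref{lem.blocks} to $w'$ and $y$ with $\eta=1$, obtaining blocks $\B$, heights $h'$ and trees $\bar D$. Since $T_0$ has maximum weight for $w'$, it spans every block. Contracting the blocks turns it into a forest $T$ with degrees at most $2s(2s+2)\le Q$. Root $T$, let $e_b$ be the parent edge of $b$, and put
\[
h(b)=h'(b)+\bigl(w(e_b)-w'(e_b)\bigr)+\Gamma/|\B|,
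\]
where the middle term is zero for a root.

Weight the edges of $T$ by $w$, and the edges of the trees $\bar D$ by $w'\le w$. Then $w(e_b)\le h(b)$, and no edge of $\bar D$ is heavier than the height of either end. By Lemma~\ref{lem.blocks} and \eqref{eq.surplus}, the total cost for the heights $h$ is
\[
\Phi\le2\bigl(M(w')-w'(y)\bigr)+4(s+1)\Pi+2\Gamma\le6\Gamma .
\]

If $\Gamma=0$, then \eqref{eq.total} shows that all heights vanish. The edges of $T_0$ inside the blocks then have weight $w(T_0)=w(y)$, and we return them. Otherwise all heights are positive, and Lemma~\ref{lem.barrier} applies. Let $F$ consist of $T'$ and the edges of $T_0$ inside the blocks. Then $F$ is a forest, and $w(T_0)-w(F)$ is at most the loss bounded in that lemma. Each block has at most $2s$ vertices, so the trees of $F$ have the sizes claimed below.

\textit{Part (b).} Let $\alpha=\log^{(j)}t$. Run Algorithm~\ref{alg.barrier} with $j+3$ rounds and $\eps=1/Q$. The trees of $F$ have size $t^{O(j)}$. Since $\log^{(3)}Q\le t$ and $w(T)\le h(\B)$,
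\[
\E\bigl(w(T_0)-w(F)\bigr)_+\le\frac{\alpha\Phi}{20}+\frac{\Phi}{600}\le\frac{\alpha\Gamma}{2}.
\]
Repeat until $w(F)\ge w(T_0)-\alpha\Gamma$, which takes at most two trials on average. Since $\alpha\ge1$ and $w(T_0)\le M(w)$,
\[
\Delta(F)\le M(w)-w(T_0)+\alpha\Gamma\le\alpha\bigl(M(w)-w(y)\bigr)\le\alpha\Delta_t .
\]

\textit{Part (c).} Run the algorithm with parameter $\eps/10$ and $\log^*(10/\eps)=O(\log^*(1/\eps))$ rounds. Since $w(T)\le w(y)+\Gamma$, the expected loss is at most
\[
\frac{\Phi}{20}+\frac{\eps}{10}\bigl(w(y)+\Gamma\bigr)\le\frac{\Gamma+\eps\,w(y)}2 .
\]
Repeat until the loss is at most $\Gamma+\eps\,w(y)$. Then $w(F)\ge(1-\eps)w(y)\ge(1-\eps)w(F_t^*)$. \qed

\subsection{Two covering problems}

Our reductions start from label cover. An instance is a biregular bipartite graph $(U,W,E)$, with alphabets $\Sigma_U$ and $\Sigma_W$ and a map $\sigma_{uv}:\Sigma_U\to\Sigma_W$ for each edge. Its \textit{value} is the largest fraction of edges on which a labeling $a$ satisfies $\sigma_{uv}(a_u)=a_v$.

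We use the following consequence of the PCP theorem \citep{ALMSS}, in the regular form of \citet{Feige}, and of parallel repetition \citep{Raz}. For each fixed $k\ge2$, there is a polynomial time reduction from SAT to instances whose degrees and alphabet sizes are at most $k^C$. The value is $1$ if the formula is satisfiable, and at most $1/k$ otherwise.

Both lemmas below use known constructions. We include proofs because we need explicit bounds on the degrees. The first is a simple version of the biased long code reductions for hypergraph vertex cover \citep{DGKR}. Repeated hyperedges are allowed.

\begin{lemma}\label{lem.hyper}
Let $r$ be an integer larger than an absolute constant, and let $r'=\lfloor\exp^{(3)}(r)\rfloor$. There is a polynomial time reduction from SAT to hypergraphs with nonempty hyperedges, degrees at most $r'$, and at least $1/r'$ times as many hyperedges as vertices, such that:
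\begin{enumerate}
\item[(i)] if the formula is satisfiable, some set with a $1/r$ fraction of the vertices meets every hyperedge;
\item[(ii)] otherwise, every set with at least a $1/r$ fraction of the vertices contains at least a $1/r'$ fraction of the hyperedges.
\end{enumerate}
The same holds for any number of disjoint copies of the hypergraph.
\end{lemma}

\begin{proof}
Take label cover with $k=8r^6$. The vertices are the pairs $(u,f)$ with $u\in U$ and $f:\Sigma_U\to\{1,\ldots,r\}$. There are $N=r^{|\Sigma_U|}$ vertices over each $u$.

Consider each triple $(u,v,u')$ with $uv,u'v\in E$, allowing $u=u'$. Say that labels $a,a'$ \textit{agree} if $\sigma_{uv}(a)=\sigma_{u'v}(a')$. Include as a hyperedge each nonempty set of vertices over $u$ and $u'$ that contains, for every agreeing pair $a,a'$, some $(u,f)$ with $f(a)=1$ or some $(u',f)$ with $f(a')=1$. Each triple contributes between $1$ and $4^N$ hyperedges.

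If $a$ is a perfect labeling, the set $\{(u,f):f(a_u)=1\}$ proves (i).

For (ii), let $J$ have density at least $1/r$, and let $J_u$ be its part over $u$. Call $u$ \textit{heavy} if $|J_u|\ge N/(2r)$. At least a $1/(2r)$ fraction of $U$ is heavy. By biregularity and Jensen's inequality, at least a $1/(4r^2)$ fraction of the triples have both ends heavy. For heavy $u$, let $L_u$ be the set of labels $a$ such that no $(u,f)\in J_u$ has $f(a)=1$. Then $(1-1/r)^{|L_u|}\ge1/(2r)$, so $|L_u|\le r\log(2r)\le r^2$.

Under any labeling of $U$, at most a $1/k$ fraction of the triples agree, as one sees by labeling each $v$ from a random neighbor. Now draw a random label from each nonempty $L_u$. A triple with heavy ends and an agreeing pair in $L_u\times L_{u'}$ agrees with probability at least $r^{-4}$. Such triples therefore make up at most an $r^4/k=1/(8r^2)$ fraction of all triples. For every other triple with heavy ends, $J_u\cup J_{u'}$ is a hyperedge. Thus $J$ contains at least a $1/(8r^24^N)$ fraction of the hyperedges.

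The degrees are at most $2k^{2C}4^N$, and there are at least $|U|$ hyperedges on $N|U|$ vertices. Since $\log N$ is polynomial in $r$, all the stated bounds hold for large $r$. Disjoint copies of the hypergraph arise from disjoint copies of the label cover instance, which have the same value.
\end{proof}

The second lemma is the reduction of \citet{LY}.

\begin{lemma}\label{lem.cover}
For every integer $l\ge2$ there is an integer $B=2^{O(l)}$ for which the following problem is NP-hard. We are given a number $k$, and at most $Bk$ sets, each of size at most $B$, that together cover a ground set. Decide whether $k$ of the sets form a cover, or every cover needs more than $lk/4$ sets.
\end{lemma}

\begin{proof}
Take label cover with value $1$ or at most $1/l^2$. Replace each vertex by as many copies as its degree, and join all copies of adjacent vertices. This preserves the value, and makes the graph regular with $|U|=|W|$. Put $k=|U|+|W|$.

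Choose a set $\Omega$ and subsets $\Omega_b$, for $b\in\Sigma_W$, such that no $l$ or fewer of the sets $\Omega_b$ and $\Omega\setminus\Omega_b$ cover $\Omega$ unless some index $b$ appears in both forms. Random subsets fail with probability at most $(2|\Sigma_W|)^l(1-2^{-l})^{|\Omega|}$, so $|\Omega|=2^{O(l)}$ suffices.

The ground set is $E\times\Omega$. For $u\in U$, the set $(u,a)$ covers $\{uv\}\times\Omega_{\sigma_{uv}(a)}$ for all edges $uv$ at $u$. For $v\in W$, the set $(v,b)$ covers $\{uv\}\times(\Omega\setminus\Omega_b)$ for all edges $uv$ at $v$. A perfect labeling gives a cover by $k$ sets.

Given a cover by at most $lk/4$ sets, at least half of the edges have at most $l$ chosen sets at their two ends. Each such edge has a consistent pair of chosen labels. Picking a chosen label at random at each vertex satisfies it with probability at least $4/l^2$. The value is then at least $2/l^2$.
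\end{proof}

\subsection{Proof of Theorem \ref{thm.hard}}

All our instances have layers $V_0,\ldots,V_L$. Each vertex of $V_i$, for $i\ge1$, has a nonempty set of neighbors in $V_{i-1}$, to which it is joined by \textit{upward} edges of weight $w_i$. All other pairs have weight zero.

For a forest $F$, let $Z_i$ be the set of vertices of $V_i$ with no upward edge in $F$. The number of upward edges of $F$ from $V_i$ lies between $|V_i|-|Z_i|$ and $|V_i|-|Z_i|+|V_{i-1}|$. Choosing one upward edge per vertex gives a forest with all $Z_i$ empty. Consequently
\begin{equation}\label{eq.layers}
\Bigl|\Delta(F)-\sum_{i=1}^Lw_i|Z_i|\Bigr|\le\sum_{i=1}^Lw_i|V_{i-1}| .
\end{equation}

\textit{Part (a).} Apply Lemma~\ref{lem.cover} with $l=\Theta(\log t)$ chosen so that $B\le t^{1/8}$. By taking $t$ disjoint copies of the instance, we may assume that $t$ divides the number of sets.

Let $V_1$ consist of the sets. Divide them into groups of $t$, and join each group to its own vertex of $V_0$. Let $V_2$ contain $g=\lfloor t/B\rfloor$ copies of each element, each joined to the sets that contain it. Put $w_1=1$ and $w_2=1/B$. The right side of \eqref{eq.layers} is at most $2k$.

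Given a cover by $k$ sets, attach each vertex of $V_2$ to a set in the cover, and attach the other sets to $V_0$. This forest is $t$-restricted, so $\Delta_t\le3k$.

Conversely, let $F$ be $t^{3/2}$-restricted. At most $t^{3/2}|V_0|\le\sqrt t\,Bk\le gk$ vertices of $V_2$ are connected to $V_0$ in $F$. If an element is not covered by $Z_1$, each of its $g$ copies lies in $Z_2$ or is connected to $V_0$. Adding one set for each such element gives a cover of size at most
\[
|Z_1|+|Z_2|/g+k\le\Delta(F)+3k,
\]
where we used $g\ge B$. In the negative case we therefore have $\Delta(F)>(l/4-3)k$. This proves (a).

\textit{Part (b).} We may round $\alpha$ up to an integer. Put $L=2j$. Let $r_1$ be the least integer that is at least $\alpha L+2$ and is admissible in Lemma~\ref{lem.hyper}. Define
\[
r_{i+1}=(\alpha L+2)\,r_i'\le\exp^{(4)}(r_i),\qquad\rho=r_{L+1}.
\]
For a large enough integer constant $C$, we have $\rho^8\le\exp^{(Cj)}(\alpha)\le t$. Put $g=\lfloor t/\rho\rfloor$.

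For $1\le i\le L$, apply Lemma~\ref{lem.hyper} with parameter $r_i$ to the same formula, obtaining a hypergraph with $n_i$ vertices and $m_i$ hyperedges. Take $\prod_{k<i}(gm_k)\prod_{k>i}n_k$ disjoint copies of it, repeat each hyperedge $g$ times, and call the result $\mathcal{H}_i$. The number of hyperedges of $\mathcal{H}_i$ equals the number of vertices of $\mathcal{H}_{i+1}$, and we identify these two sets arbitrarily.

Let $V_{i-1}$ be the vertices and $V_i$ the hyperedges of $\mathcal{H}_i$, and join each hyperedge to its vertices with weight $w_i=r_{i+1}/|V_i|$. For fixed $t$ the construction has polynomial size. Each vertex has at most $r_i'g\le t$ neighbors in the next layer $V_i$, and
\begin{equation}\label{eq.growth}
|V_i|/|V_{i-1}|\ge g/\rho\ge t/\rho^3 .
\end{equation}
The right side of \eqref{eq.layers} is therefore at most $L\rho^4/t\le1$.

Suppose that the formula is satisfiable. Let $Y_{i-1}\subset V_{i-1}$ be a set of density $1/r_i$ that meets every hyperedge of $\mathcal{H}_i$, and let $Y_L$ be empty. For $i\ge1$, attach each vertex of $V_i\setminus Y_i$ to a neighbor in $Y_{i-1}$. This is a forest of stars with at most $t$ edges each. It has $w_i|Z_i|=1$ for $i<L$, and $Z_L$ is empty. By \eqref{eq.layers}, $\Delta_t\le L$.

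Suppose that the formula is not satisfiable, and let $F$ be any forest with $\Delta(F)\le\alpha L$. By \eqref{eq.layers}, $Z_i$ has density at most $(\alpha L+1)/r_{i+1}$ in $V_i$. Let $J_i$ be the set of vertices of $V_i$ that are connected to $V_0$ in $F$. We show by induction that $J_i$ has density at least $1/r_{i+1}$.

This holds for $J_0=V_0$. If it holds for $J_{i-1}$, then by Lemma~\ref{lem.hyper} at least a $1/r_i'$ fraction of $V_i$ has all its upward neighbors in $J_{i-1}$. Each such vertex lies in $J_i$ or in $Z_i$. The density of $J_i$ is thus at least
\[
\frac1{r_i'}-\frac{\alpha L+1}{r_{i+1}}=\frac1{r_{i+1}} .
\]
It follows from \eqref{eq.growth} that some vertex of $V_0$ is connected to at least
\[
\frac{|V_L|}{\rho\,|V_0|}>\Bigl(\frac t{\rho^4}\Bigr)^L\ge t^{L/2}=t^j
\]
vertices of $V_L$. So $F$ is not $t^j$-restricted, and $\textsc{Gap}(t,t^j,\alpha)$ is NP-hard, with $a=L$. For $\alpha=2$ and large $t$, the condition $t\ge\exp^{(Cj)}(2)$ holds for some $j\ge c\log^*t$.

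\textit{Part (c).} Take $\alpha=2$ and the largest $j$ with $\exp^{(Cj)}(2)\le1/\eps$. For small $\eps_0$ we have $j\ge c\log^*(1/\eps)$. Since $1/\eps\le t$, the construction above applies, and $\eps\le1/\rho$. It has $M(w)\le L\rho+1$, so $\eps(M(w)-L)\le L$. In the satisfiable case,
\[
(1-\eps)w(F_t^*)\ge(1-\eps)\bigl(M(w)-L\bigr)\ge M(w)-2L .
\]
In the other case, every $t^j$-restricted forest has weight less than $M(w)-2L$. \qed

\subsection{Proof of Theorem \ref{thm.risk}}

On the event $\delta_n\le c_1/2$, each estimated bivariate density is within a factor $e^{\pm C\delta_n}$ of the true one. The same holds, with a larger constant, after normalizing, marginalizing or conditioning. The density $\hat p_F$ has $d$ factors, so
\[
R(\hat p_F)\le R(p_F^*)+Cd\delta_n\qquad\text{for all forests }F.
\]
The logarithms in the definition of mutual information are bounded under Assumption~\ref{assump}, so also $|\hat w(u,v)-w(u,v)|\le C\delta_n$. Hence the deficits $\hat\Delta$ computed from $\hat w$ satisfy $|\hat\Delta(F)-\Delta(F)|\le Cd\delta_n$ for all $F$. Therefore
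\[
\Delta(\hat F)\le\hat\Delta(\hat F)+Cd\delta_n\le\alpha\hat\Delta(F_t^*)+Cd\delta_n\le\alpha\Delta_t+C(\alpha+1)d\delta_n .
\]
The result follows from \eqref{eq.risk}. \qed

\subsection{Proof of Theorem \ref{thm.stat}}

Take an instance of $\textsc{Gap}(t,t^{c\log^*t},2)$ from the proof of Theorem~\ref{thm.hard}(b). Its weights are at most $t$, and its threshold is $a=L\ge2$. Let $\gamma=d^{-5}$ and $\theta_{uv}=\sqrt{18\gamma\,w(u,v)}$. For large $d$ this defines a density of the form \eqref{eq.family}. Rejection sampling simulates it in polynomial time, to any polynomial number of bits and with exponentially small error.

The univariate marginals are uniform, and the bivariate marginals are $1+\theta_{uv}(2x_u-1)(2x_v-1)$. Expanding $(1+x)\log(1+x)$ gives
\[
I(X_u;X_v)=\theta_{uv}^2/18+O(\theta_{uv}^4)=\gamma\,w(u,v)+O(\gamma^2).
\]
Thus $R(p_F^*)-R^*=\gamma\bigl(\Delta(F)+o(1)\bigr)$ uniformly in $F$, where $\Delta$ refers to the weights $w$.

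Choose $n$, polynomial in $d$, so that $Ad^An^{-1/A}\le\gamma$. Run the estimator on simulated data, and accept if the forest $\hat F$ that it returns is $t^{c\log^*t}$-restricted and has $\Delta(\hat F)\le2a$.

We have $R(\hat q)\ge R(p^*_{\hat F})$. So if $\Delta_t\le a$, then $\Delta(\hat F)\le a+1+o(1)\le2a$ with probability at least $2/3-o(1)$. In the negative case no such forest exists, and we never accept. This places SAT in RP. \qed

\end{document}
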